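\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\hat{\mathbf{u}}}
\newcommand{\dg}{^{\circ}}

\begin{document}
\title[A Sharp Ratio for Euclidean Sequencing]{A Sharp Approximation Ratio for Euclidean Sequencing in the Long Path Dubins Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much can be lost by solving the Dubins traveling salesman problem in the order of a shortest euclidean tour. We consider sets of at least six points in the plane, any two of which are at least $s \geq 4$ turning radii apart. We show that the seed solution of Kirszenblat, Ayala and Rubinstein, which bisects the turns of a shortest euclidean tour, is at most $R(s)$ times as long as that tour. The function $R$ is explicit, with $R(4) = (\pi + 2\sqrt3 - 2)/4 \approx 1.151$ and $R(s) = 1 + (2\pi/3 - \sqrt3)/s + O(s^{-2})$. The previous guarantee for the euclidean order was $1 + \pi/s$. For every $s \geq 4$, the ratio $R(s)$ is best possible. Given $\epsilon > 0$, we construct arbitrarily large instances on which exponentially many of the shortest euclidean tours, even with optimal directions, all exceed the Dubins optimum by a factor of at least $R(s) - \epsilon$. The main ingredient is a sharp inequality between the turning angles and the length of a shortest euclidean tour.
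\end{abstract}

\maketitle

\section{Introduction}
\label{intro}
Given $n$ points in the euclidean plane, the Dubins traveling salesman problem (DTSP) asks for a shortest closed curve through the points whose radius of curvature never falls below a prescribed turning radius. It models the routing of vehicles such as fixed-wing aircraft. We take the turning radius to be 1, so that a curve is \emph{curvature-constrained} if it is $C^1$ and its tangent angle is a 1-Lipschitz function of arc length. A shortest such curve between two directed points is called a Dubins curve \cite{Dubins}. The \emph{scale} of a point set is the least distance between two of its points. We work in the long path case, in which the scale is at least 4.

By a \emph{sequence} $\sigma$ we mean a cyclic order of the points, taken up to reversal. Let $L_E(\sigma)$ denote the length of the corresponding polygon, and let $L_D(\sigma)$ denote the least length of a curvature-constrained tour which visits the points in this order. The minima $L_E^*$ and $L_D^*$ over all sequences are the optimal values of the euclidean traveling salesman problem (ETSP) and the DTSP, respectively.

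Kirszenblat, Ayala and Rubinstein \cite{KAR} treat the long path case in three stages. They first form a \emph{seed solution} from an optimal ETSP sequence, directing each point along the bisector of the incoming and outgoing directions and joining consecutive points by Dubins curves. They then refine the directions by gradient descent. Finally, their \emph{bounding procedure} repeats this for further sequences in order of increasing euclidean length. They bound $L_D^* - L_E^*$ by $\pi n$ \cite[Proposition 6.2]{KAR}, so the search may stop at euclidean length $(1 + \pi/s)L_E^*$, where $s$ is the scale. In their experiments on nine points, the seed is already very accurate and few sequences are explored. We ask how far the bound $1 + \pi/s$ can be lowered, and how much the second and third stages improve on the first in the worst case.

The bound $1 + \pi/s$ comes from the alternating algorithm of Savla, Frazzoli and Bullo \cite{Savla}, which replaces every second edge by a Dubins curve. Kim and Cheong \cite{Kim} determined the worst-case cost of one such replacement, which is $2\pi$ in the long path case. Without a separation hypothesis, Le Ny, Frazzoli and Feron \cite{LeNy} showed that following an optimal ETSP sequence can lose a factor of $\Omega(n)$. For a prescribed sequence, Goaoc, Kim and Lazard \cite{Goaoc} reduce the long path case to a family of convex programs. Rathinam and Khargonekar \cite{Rathinam} approximate the optimum for a prescribed sequence within $1 + \pi/3 + \epsilon$ when consecutive points are at least 2 apart, and they suggest bringing turning angles into such estimates. Lower bounds for individual instances are computed by Manyam and Rathinam \cite{Manyam}. We know of no earlier matching upper and lower bounds for euclidean sequencing in the long path case.

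To state the results, let $\eta \in (0, \pi/6]$ be the solution of $(s - \sqrt3)\sin\eta + \cos\eta = 2$, where $s \geq 4$, and put
\begin{equation}
\label{eq:R}
\kappa = \frac{2\pi}{3} - \sqrt3 = 0.3623\ldots, \qquad \chi = 2\eta - 3\tan\frac{\eta}{2}, \qquad R(s) = 1 + \frac{\kappa + \chi}{s}.
\end{equation}
Thus $R(4) = (\pi + 2\sqrt3 - 2)/4$ and $R(s) = 1 + \kappa/s + 1/(2s^2) + O(s^{-3})$. We prove three results, each for every $s \geq 4$.
\begin{enumerate}
\item For $n \geq 6$ points of scale at least $s$, the seed solution on an optimal ETSP sequence has length at most $R(s)L_E^*$ (Theorem \ref{the:seed}).
\item For every $\epsilon > 0$, there are arbitrarily large instances of scale $s$ on which each of the first $2^{\Omega(n)}$ sequences, in order of euclidean length, has $L_D(\sigma) \geq (R(s) - \epsilon)L_D^*$ (Theorem \ref{the:sharp}).
\item For every $\epsilon > 0$, there are arbitrarily large instances of scale $s$ on which every optimal DTSP sequence has euclidean length at least $\big(1 + \kappa/(s + 1/\sqrt3) - \epsilon\big)L_E^*$ (Theorem \ref{the:range}).
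\end{enumerate}
By (1) and (2), the worst-case approximation ratio of the seed solution on six or more points is exactly $R(s)$. Neither optimising the directions nor running the bounding procedure for subexponentially many rounds lowers this ratio. By (1) and (3), the correct first-order replacement for $\pi$ in the bound $1 + \pi/s$ is $\kappa$. Table \ref{tab:bounds} gives some values.

\begin{table}[h]
\begin{tabular}{c|ccc}
$s$ & $1 + \pi/s$ & $R(s)$ & $1 + \kappa/(s + 1/\sqrt3)$\\ \hline
4 & 1.7854 & 1.1514 & 1.0792\\
8 & 1.3927 & 1.0554 & 1.0422\\
40 & 1.0785 & 1.0094 & 1.0089
\end{tabular}
\medskip
\caption{The bound of \cite{KAR}, the sharp ratio of (1) and (2), and the lower bound of (3).}
\label{tab:bounds}
\end{table}

We proceed as follows. Section \ref{sec:2} collects inequalities satisfied by an optimal ETSP sequence. Section \ref{sec:3} uses them to bound its turning angles in terms of its length, which is the main step. Section \ref{sec:4} deduces the guarantee for the seed solution. Section \ref{sec:5} bounds the length of a curvature-constrained tour from below, and Section \ref{sec:6} constructs the examples.

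\section{Exchanging nearby points}
\label{sec:2}
The inequalities of this section come from reordering a few consecutive points, as in classical local search for the ETSP \cite{Croes, Or}. They are conveniently written in terms of the Gromov product
\begin{equation*}
(\bp|\bq)_{\ba} = \tfrac12\big(|\ba\bp| + |\ba\bq| - |\bp\bq|\big) \geq 0.
\end{equation*}
All angles between directions are taken in $[0, \pi]$. We will use the fact that the three angles between three directions sum to at most $2\pi$.

\begin{lemma}
\label{lem:angle}
If $|\ba\bp| \geq s$ and $|\ba\bq| \geq s$, then $(\bp|\bq)_{\ba} \geq s\big(1 - \sin\frac12\angle\bp\ba\bq\big)$.
\end{lemma}

\begin{proof}
Travel from $\bp$ to $\bq$ by way of the points at distance $s$ from $\ba$ on the segments $\ba\bp$ and $\ba\bq$. This gives $|\bp\bq| \leq (|\ba\bp| - s) + 2s\sin\frac12\angle\bp\ba\bq + (|\ba\bq| - s)$.
\end{proof}

Consider a sequence $\bx_1, \ldots, \bx_n$, with indices taken modulo $n$. Let $\phi_i = \pi - \angle\bx_{i-1}\bx_i\bx_{i+1}$ be the \emph{turning angle} at $\bx_i$, and let $t_i = (\bx_{i-1}|\bx_{i+1})_{\bx_i}$. With the edge $\bx_i\bx_{i+1}$ we associate its length $l_i$ and the two quantities
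\begin{align*}
g_i &= l_i - t_i - t_{i+1},\\
\mu_i &= \tfrac12\big(l_{i-1} - l_i + l_{i+1} - |\bx_{i-1}\bx_{i+2}|\big) = (\bx_{i-1}|\bx_{i+2})_{\bx_i} - (\bx_{i+1}|\bx_{i+2})_{\bx_i}.
\end{align*}
We call $g_i$ the \emph{gap} of the edge. None of these quantities depends on the orientation of the sequence. We also write $\phi(\bx)$ and $t(\bx)$ for a point $\bx$, and $g(e)$ and $\mu(e)$ for an edge $e$. Put $\mu^+ = \max\{\mu, 0\}$.

\begin{lemma}
\label{lem:exchange}
An optimal ETSP sequence on $n \geq 6$ points has the following properties.
\begin{enumerate}
\item For every $i$, we have $g_i \geq \max\{0, \mu_{i-1}, \mu_{i+1}\}$.
\item For every $i$, both $l_i - t_i$ and $l_i - t_{i+1}$ are at least $\mu_{i-1}^+ + \mu_{i+1}^+$.
\item If $\bc', \bb', \ba, \bb, \bc$ are consecutive points, then
\begin{align*}
(\bb'|\bc)_{\ba} + (\bb|\bc')_{\ba} &\leq (\bb|\bc)_{\ba} + (\bb'|\bc')_{\ba},\\
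(\bc|\bc')_{\ba} &\leq (\bb|\bc)_{\ba} + g(\bb\bc) + g(\bb'\bc').
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d_{ij} = |\bx_i\bx_j|$. None of the following reorderings can shorten the tour. In the last of them, the two end points coincide if $n = 6$, which does no harm.
\begin{align*}
0123 &\to 0213: & d_{02} + d_{13} - d_{01} - d_{23} &\geq 0,\\
01234 &\to 03124: & d_{03} + d_{13} + d_{24} - d_{01} - d_{23} - d_{34} &\geq 0,\\
012345 &\to 034125: & d_{03} + d_{14} + d_{25} - d_{01} - d_{23} - d_{45} &\geq 0,\\
12345 &\to 14325: & d_{14} + d_{25} - d_{12} - d_{45} &\geq 0,\\
0123456 &\to 0215346: & d_{02} + d_{15} + d_{35} + d_{46} - d_{01} - d_{23} - d_{45} - d_{56} &\geq 0.
\end{align*}
The first two left-hand sides equal $2g_1$ and $2(g_2 - \mu_1)$. Shifting and reversing the indices gives (1). By the third inequality and the triangle inequality,
\begin{equation*}
2(\mu_1 + \mu_3) \leq d_{23} + d_{14} - d_{12} - d_{34} \leq d_{23} + d_{13} - d_{12} = 2(l_2 - t_2).
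\end{equation*}
Since also $l_2 - t_2 \geq g_2 \geq \max\{0, \mu_1, \mu_3\}$, we obtain (2) by shifting and reversing. The last two inequalities are those of (3), with $\bc', \bb', \ba, \bb, \bc = \bx_1, \ldots, \bx_5$.
\end{proof}

\begin{remark}
The number $t_i$ is the length of the tangents from $\bx_i$ to the incircle of the triangle $\bx_{i-1}\bx_i\bx_{i+1}$. The inequality $g_i \geq 0$ says that all corners of the tour can be rounded off at once along these incircles.
\end{remark}

\section{Bounding the turning of a euclidean tour}
\label{sec:3}
Define
\begin{equation*}
f(\phi) = \phi - 2\sin\frac{\phi}{2},
\end{equation*}
the amount by which an arc of length $\phi$ on the unit circle exceeds its chord. The function $f$ is increasing and convex on $[0, 2\pi]$, and $f(2\pi/3) = \kappa$. This section is devoted to the following inequality.

\begin{theorem}
\label{the:turning}
For $n \geq 6$ points of scale at least $s > 0$, the turning angles of an optimal ETSP sequence satisfy
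\begin{equation*}
\sum_{i=1}^n f(\phi_i) \leq \kappa\,\frac{L_E^*}{s}.
\end{equation*}
\end{theorem}

The statement is invariant under dilation, so for the rest of the section we take $s = 1$ and fix an optimal sequence on $n \geq 6$ points. Call $h(\bx) = f(\phi(\bx))/\kappa$ the \emph{demand} of the point $\bx$. We will distribute the length of the tour so as to meet the total demand.

Let $\bb$ be a point with neighbours $\ba$ and $\bc$, labelled so that $|\ba\bb| \leq |\bb\bc|$. The \emph{remainders} of $\bb$ on its two edges are
\begin{equation*}
\alpha = |\ba\bb| - t(\bb) = (\bb|\bc)_{\ba}, \qquad \beta = |\bb\bc| - t(\bb).
\end{equation*}
They satisfy $0 \leq \alpha \leq \beta$ and $\alpha + \beta = |\ba\bc| \geq 1$. Put $\alpha_0 = 1 - 1/\sqrt2 = 0.2928\ldots$. If $\alpha < \alpha_0$, then we call $\bb$ a \emph{spike} and $\ba$ its \emph{base}, and we define its \emph{parameter} $\omega \in [0, \pi/4)$ by $\alpha = 1 - \cos\omega$. The base is unique, because $\beta \geq 1/2$. See Figure \ref{fig:spike}.

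\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=2]
\draw[thick] (-0.85,-0.6) -- (0,0) -- (1,0) -- (-0.77,0.64);
\draw[dashed] (0,0) -- (-0.77,0.64);
\fill (-0.85,-0.6) circle (0.025) node[left] {$\ba'$};
\fill (0,0) circle (0.025) node[below right] {$\ba$};
\fill (1,0) circle (0.025) node[right] {$\bb$};
\fill (-0.77,0.64) circle (0.025) node[left] {$\bc$};
\end{tikzpicture}
\caption{A spike $\bb$ with base $\ba$. The edge $\bb\bc$ runs back past the base.}
\label{fig:spike}
\end{figure}

For $0 \leq \omega \leq \pi/4$, define
\begin{align*}
F(\omega) &= f(\pi - \omega)/\kappa - 1 - \cos\omega, & m(\omega) &= \max\{0,\ 1 - \omega/27\dg\},\\
N(\omega) &= F(\omega) + f(2\omega)/\kappa, & Y(\omega) &= N(\omega) - m(\omega)/2,
\end{align*}
where $1\dg$ stands for $\pi/180$. The functions $F$ and $N$ are convex, so we will need only the values in Table \ref{tab:values}.

\begin{table}[h]
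\begin{tabular}{c|ccccccccc}
$\omega$ & $0\dg$ & $9\dg$ & $18\dg$ & $22.5\dg$ & $24\dg$ & $27\dg$ & $30\dg$ & $38\dg$ & $45\dg$\\ \hline
$N$ & 1.151 & 0.751 & 0.429 & 0.305 & 0.269 & 0.207 & 0.158 & 0.096 & 0.129\\
$F$ & & & & & & & 0.028 & $-0.167$ & $-0.303$
\end{tabular}
\medskip
\caption{Upper bounds for $N$ and $F$, obtained by direct evaluation.}
\label{tab:values}
\end{table}

\begin{lemma}
\label{lem:demand}
If $\bb$ is not a spike, then $h(\bb) \leq 2t(\bb)$. If $\bb$ is a spike with base $\ba$ and parameter $\omega$, then $h(\bb) \leq |\ba\bb| + t(\bb) + F(\omega)$.
\end{lemma}

\begin{proof}
Write $t = t(\bb)$. By the half-angle formula for a triangle, $h(\bb) = H(u)$, where
\begin{equation}
\label{eq:H}
u = \sqrt{\frac{\alpha\beta}{(t + \alpha)(t + \beta)}}, \qquad H(u) = \frac{f(2\arccos u)}{\kappa}, \qquad H'(u) = -\frac{2}{\kappa}\sqrt{\frac{1 - u}{1 + u}}.
\end{equation}
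The function $H$ is decreasing and convex. Regard $H(u) - 2t$ as a function of $t$, $\alpha$ and $\beta$. It is nonincreasing in $\beta$. It is also decreasing in $t$ as long as $t + \beta \geq t + \alpha \geq 1$, because then $|\partial u/\partial t| \leq u$ and
\begin{equation*}
u\,|H'(u)| = \frac{2}{\kappa}\sqrt{u(1 - u)\cdot\frac{u}{1 + u}} \leq \frac{2}{\kappa\sqrt8} < 2.
\end{equation*}
We therefore obtain an upper bound for $h(\bb) - 2t(\bb)$ by lowering $\beta$ to $\max\{\alpha, 1 - \alpha\}$ and $t$ to $\max\{0, 1 - \alpha\}$. There are three cases.

Case 1: If $\alpha \geq 1$, then the bound is $H(1) = 0$.

Case 2: If $1/2 \leq \alpha \leq 1$, then the bound is $H(\alpha) - 2(1 - \alpha)$. This is convex in $\alpha$ and vanishes at both ends of the interval, so it is nonpositive.

Case 3: If $\alpha = 1 - \cos\omega$ with $0 \leq \omega \leq 60\dg$, then $u$ becomes $\sqrt{\alpha/2} = \sin(\omega/2)$, and the bound is $f(\pi - \omega)/\kappa - 2\cos\omega$. This is convex in $\omega$, vanishes at $60\dg$ and equals $1.403\ldots - \sqrt2 < 0$ at $45\dg$. So it is nonpositive unless $\bb$ is a spike. For a spike, the stated inequality follows from $|\ba\bb| = t(\bb) + 1 - \cos\omega$.
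\end{proof}

Thus only a spike can demand more than its two tangent lengths. In compensation, its base demands little, and a thin spike forces gaps in the nearby edges.

\begin{lemma}
\label{lem:base}
Let $\bb$ be a spike with base $\ba$ and parameter $\omega$. Then $\ba$ is not a spike, $\phi(\ba) \leq 2\omega$, and
\begin{equation*}
\mu(\ba\bb) \geq \cos\omega - \sin\big(\omega + \tfrac12\phi(\ba)\big), \qquad \mu^+(\ba\bb) \geq m(\omega).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\ba', \ba, \bb, \bc$ be consecutive. Since $g(\ba\bb) \geq 0$, we have $t(\ba) \leq 1 - \cos\omega < \alpha_0$. Every spike has $t > 1 - \alpha_0$, so $\ba$ is not a spike. Applying Lemma \ref{lem:angle} to $t(\ba)$ and to $(\bb|\bc)_{\ba} = 1 - \cos\omega$, we find that $\phi(\ba) \leq 2\omega$ and $\angle\bb\ba\bc \geq \pi - 2\omega$. Hence $\angle\ba'\ba\bc \leq \phi(\ba) + 2\omega < \pi$. By Lemma \ref{lem:angle} again,
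\begin{equation*}
\mu(\ba\bb) = (\ba'|\bc)_{\ba} - (\bb|\bc)_{\ba} \geq \cos\omega - \sin\big(\omega + \tfrac12\phi(\ba)\big) \geq \cos\omega - \sin 2\omega.
\end{equation*}
For $0 \leq \omega \leq 1$, we have $\cos\omega \geq 1 - \omega^2/2$ and $\sin 2\omega \leq 2\omega - \omega^3$. So the right-hand side is at least $1 - \frac{33}{16}\omega + \omega(\omega - \frac14)^2$. It remains to note that $33/16 < 20/(3\pi) = 1/27\dg$.
\end{proof}

The next lemma will be used for a base which carries one spike, and the lemma after it for a base which carries two.

\begin{lemma}
\label{lem:Y}
On $[0, 45\dg]$, we have $Y \leq 2/3$, $Y \leq \max\{\alpha_0, m\}$ and $Y \leq \max\{1/2,\ m - 1/5\}$.
\end{lemma}

\begin{proof}
On each of $[0, 27\dg]$ and $[27\dg, 45\dg]$, the function $m$ is affine and $Y$ is convex. At $0\dg$, $9\dg$, $18\dg$, $27\dg$ and $45\dg$, the values of $m$ are $1$, $2/3$, $1/3$, $0$ and $0$, and those of $Y$ are at most $0.651$, $0.418$, $0.263$, $0.207$ and $0.129$. This gives the first bound. For the second, $Y \leq m$ up to $18\dg$ and $Y \leq \alpha_0$ thereafter. For the third, $Y \leq m - 1/5$ up to $9\dg$ and $Y \leq 1/2$ thereafter.
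\end{proof}

\begin{lemma}
\label{lem:triple}
Let $\bc', \bb', \ba, \bb, \bc$ be consecutive points, where $\bb$ and $\bb'$ are spikes with the common base $\ba$ and respective parameters $\omega \leq \omega'$. Then
\begin{equation*}
N(\omega) + F(\omega') \leq \tfrac12\min\big\{g(\bb\bc) + g(\bb'\bc'),\ \tfrac25\big\}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $T = N(\omega) + F(\omega')$ and $\phi = \phi(\ba) \leq 2\omega$. We first show that $2\omega + \omega' \geq 90\dg$. This is clear if $\omega \geq 30\dg$. Otherwise, the function $x \mapsto \cos x + \sin(\omega + x)$ is increasing on $[0, \omega]$, and Lemmas \ref{lem:angle}, \ref{lem:exchange}(1) and \ref{lem:base} give
\begin{align*}
1 - \cos\omega' = t(\ba) + g(\bb'\ba) &\geq t(\ba) + \mu(\ba\bb)\\
&\geq 1 - \cos\tfrac{\phi}{2} + \cos\omega - \sin\big(\omega + \tfrac{\phi}{2}\big) \geq 1 - \sin 2\omega,
\end{align*}
as required. So $(\omega, \omega')$ lies in the triangle with vertices $(30\dg, 30\dg)$, $(22.5\dg, 45\dg)$ and $(45\dg, 45\dg)$. By convexity and Table \ref{tab:values}, we have $T \leq 0.186$.

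If $\omega + 2\omega' \geq 114\dg$, then $(\omega, \omega')$ lies in the triangle with vertices $(38\dg, 38\dg)$, $(24\dg, 45\dg)$ and $(45\dg, 45\dg)$. There $T < 0$, and we are done. Assume from now on that $\omega + 2\omega' < 114\dg$, so that $\omega < 38\dg$. It suffices to show that the two gaps sum to at least $0.38$.

As in the proof of Lemma \ref{lem:base},
\begin{equation}
\label{eq:sum1}
\angle\bb\ba\bc + \angle\bb'\ba\bc' \geq 2\pi - 4\omega'.
\end{equation}
By Lemma \ref{lem:exchange}(3), we have $(\bb'|\bc)_{\ba} + (\bb|\bc')_{\ba} \leq 2(1 - \cos\omega')$. The function $1 - \sin(\theta/2)$ is convex and decreasing on $[0, \pi]$, so Lemma \ref{lem:angle} yields
\begin{equation}
\label{eq:sum2}
\angle\bb'\ba\bc + \angle\bb\ba\bc' \geq 2\pi - 4\omega'.
\end{equation}

The directions from $\ba$ to $\bb$ and $\bb'$ divide the circle of directions into a minor arc of length $\pi - \phi$ and a major arc of length $\pi + \phi$. The angles which any direction makes with these two sum to at most $\pi + \phi$, and to exactly $\pi - \phi$ if it lies on the minor arc. The four angles in \eqref{eq:sum1} and \eqref{eq:sum2} sum to more than $2\pi$. Hence the directions to $\bc$ and $\bc'$ both lie on the major arc. Let $y$ and $y'$ be their positions along this arc, measured from the direction to $\bb$. The left-hand side of \eqref{eq:sum1} is at most $y + (\pi + \phi - y')$, and that of \eqref{eq:sum2} is at most $(\pi + \phi - y) + y'$. Therefore
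\begin{equation*}
\angle\bc\ba\bc' \leq |y - y'| \leq \phi + 4\omega' - \pi \leq 2(\omega + 2\omega') - \pi < 48\dg.
\end{equation*}
The second inequality of Lemma \ref{lem:exchange}(3) now gives
\begin{equation*}
g(\bb\bc) + g(\bb'\bc') \geq (1 - \sin 24\dg) - (1 - \cos\omega) \geq \cos 38\dg - \sin 24\dg > 0.38. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:turning}]
Call an edge \emph{inner} if it joins a spike to its base, and \emph{outer} otherwise. No base is a spike, so deleting the outer edges breaks the tour into blocks of three kinds. A \emph{single} is a point which is neither a spike nor a base. A \emph{pair} is a base with one spike, and a \emph{triple} is a base with two spikes.

Each block receives the whole length of its inner edges. In addition, each end point of an outer edge $e$ claims a part of the length of $e$ for its block.
\begin{itemize}
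\item A single $\bx$ claims $t(\bx)$.
\item A spike $\bb$ with parameter $\omega$ claims $t(\bb) + \frac12\min\big\{g(e), \max\{m(\omega), \frac25\}\big\}$.
\item The base of a pair whose spike has parameter $\omega$ claims $Y(\omega)$.
\end{itemize}

We first check that each block receives at least its demand. For a single, this is Lemma \ref{lem:demand}. By Lemmas \ref{lem:demand} and \ref{lem:base}, a pair $\ba, \bb$ demands at most $|\ba\bb| + t(\bb) + N(\omega)$. The outer edge at $\bb$ has gap at least $\mu^+(\ba\bb) \geq m(\omega)$, so the pair receives at least $|\ba\bb| + t(\bb) + m(\omega)/2 + Y(\omega)$, which is the same amount. A triple $\bb', \ba, \bb$ with parameters $\omega \leq \omega'$ demands at most
\begin{equation*}
|\ba\bb| + |\ba\bb'| + t(\bb) + t(\bb') + N(\omega) + F(\omega').
\end{equation*}
Beyond the first four terms, it receives at least $\frac12\min\{g(\bb\bc), \frac25\} + \frac12\min\{g(\bb'\bc'), \frac25\}$. This suffices by Lemma \ref{lem:triple}.

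It remains to check that the two claims on an outer edge $e$ sum to at most its length $l$. There are four cases. In the last three, $Y$ and $m$ denote the values belonging to a base at one end of $e$.

Case 1: Neither end is a base. Each end $\bx$ claims at most $t(\bx) + g(e)/2$, and these two amounts sum to $l$.

Case 2: The ends are a base and a single $\bx$. The remainder $l - t(\bx)$ is at least $\alpha_0$, because $\bx$ is not a spike. It is also at least $g(e)$, and $g(e) \geq m$ by Lemmas \ref{lem:exchange}(1) and \ref{lem:base}. So it is at least $Y$, by Lemma \ref{lem:Y}.

Case 3: The ends are a base and a spike $\bb$ with parameter $\omega'$. Put $m' = m(\omega')$. The number $l - t(\bb)$ is the larger remainder of $\bb$, so it is at least $\cos\omega'$. By Lemmas \ref{lem:exchange}(2) and \ref{lem:base}, it is also at least $m + m'$. The spike claims at most $t(\bb) + \max\{m'/2, 1/5\}$, so it leaves at least $m - 1/5$. It also leaves at least $1/2$. Indeed, $\cos\omega' > 0.7$, and if $m' > 0$, then $m'/2 \leq 1/2 - \omega' \leq \cos\omega' - 1/2$. By Lemma \ref{lem:Y}, the spike leaves at least $Y$.

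Case 4: Both ends are bases. If one of the claims is at most $\alpha_0$, then their sum is at most $\alpha_0 + 2/3 < 1 \leq l$. Otherwise, Lemma \ref{lem:Y} bounds each claim by the corresponding value of $m$. These two values sum to at most $l$, by Lemmas \ref{lem:exchange}(2) and \ref{lem:base}.

Hence the total demand is at most the length of the tour.
\end{proof}

\begin{remark}
The constant $\kappa$ is approached by long zigzags with edges of length $s$ and turning angles close to $2\pi/3$, which we realise as optimal tours in Section \ref{sec:6}. Some restriction on $n$ is necessary, since four equally spaced collinear points have $\sum f(\phi_i) = 2(\pi - 2) > 6\kappa$. We have not treated $n = 5$.
\end{remark}

\section{The seed solution}
\label{sec:4}
Fix $s \geq 4$. The seed direction at $\bx_i$ makes an angle of $\phi_i/2$ with the directions of both edges at $\bx_i$ \cite[Section 3]{KAR}. If $\phi_i = \pi$, either perpendicular direction may be used. Let $L_S(\sigma)$ denote the length of the seed solution on the sequence $\sigma$.

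We will compare each of its Dubins curves with a deformation of one model curve. The function $(2 - \cos\eta)/\sin\eta$ decreases from $\infty$ to $4 - \sqrt3$ on $(0, \pi/6]$, so the angle $\eta$ in \eqref{eq:R} is well defined. Let $\Sigma$ be the curve which leaves the origin in the positive horizontal direction and consists of a left unit arc of length $\eta$, a straight segment of length $(2\cos\eta - 1)/\sin\eta$ and a right unit arc of length $\eta$. It ends, heading horizontally, at the point
\begin{equation*}
\Big(\frac{2 - \cos\eta}{\sin\eta},\ 1\Big) = (s - \sqrt3,\ 1),
\end{equation*}
and its length is $s - \sqrt3 + \chi$.

\begin{lemma}
\label{lem:model}
Suppose that $r \geq 1$, $A \geq r(s - \sqrt3)$ and $|B| \leq r$. Then there is a curvature-constrained curve from $(0, 0)$ to $(A, B)$, heading in the positive horizontal direction at both ends, whose length is at most $A + r\chi$.
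\end{lemma}

\begin{proof}
By reflection, we may assume that $B \geq 0$. Dilate $\Sigma$ by the factor $r$. The result is curvature-constrained, and it is the graph of a function $q$ with $|q'| \leq \tan\eta \leq 1/\sqrt3$. For $0 \leq c \leq 1$, the graph of $cq$ has curvature $c|q''|(1 + c^2q'^2)^{-3/2}$. This is nondecreasing in $c$, because $2c^2q'^2 < 1$. The length of the graph is also nondecreasing in $c$. Take $c = B/r$ and append a horizontal segment of length $A - r(s - \sqrt3)$.
\end{proof}

\begin{theorem}
\label{the:seed}
Let $\sigma$ be an optimal ETSP sequence on $n \geq 6$ points of scale at least $s \geq 4$. Then
\begin{equation*}
L_S(\sigma) \leq R(s)L_E^* \leq R(s)L_D^*.
\end{equation*}
\end{theorem}

\begin{proof}
Place the $i$th edge along the positive horizontal axis. Put $r = l_i/s \geq 1$, $\xi = \phi_i/2$ and $\xi' = \phi_{i+1}/2$. Leave $\bx_i$ in the seed direction along a unit arc of length $\xi$ which ends heading horizontally. Likewise, arrive at $\bx_{i+1}$ in the seed direction along a unit arc of length $\xi'$ which begins heading horizontally. The displacement $(A, B)$ from the end of the first arc to the start of the second has $A = l_i - \sin\xi - \sin\xi'$. By Lemmas \ref{lem:angle} and \ref{lem:exchange}(1),
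\begin{equation*}
|B| \leq (1 - \cos\xi) + (1 - \cos\xi') \leq \frac{t_i + t_{i+1}}{s} \leq r.
\end{equation*}
Since $\sqrt3\sin x \leq 2 - \cos x$ for all $x$, it follows that $\sin\xi + \sin\xi' \leq (2 + r)/\sqrt3 \leq \sqrt3\,r$. Thus $A \geq r(s - \sqrt3)$, and Lemma \ref{lem:model} joins the two arcs. The $i$th Dubins curve of the seed solution therefore has length at most
\begin{equation*}
\xi + \xi' + A + r\chi = \Big(1 + \frac{\chi}{s}\Big)l_i + \frac{f(\phi_i) + f(\phi_{i+1})}{2}.
\end{equation*}
Summing over $i$ and applying Theorem \ref{the:turning} gives the first inequality. The second holds because $L_E^* \leq L_D^*$.
\end{proof}

\begin{corollary}
\label{cor:range}
For $n \geq 6$ points of scale at least $s \geq 4$, every optimal DTSP sequence $\sigma$ satisfies
\begin{equation*}
L_E(\sigma) \leq L_D^* \leq R(s)L_E^* \leq (1 + 0.606/s)L_E^*.
\end{equation*}
\end{corollary}

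\begin{proof}
The seed solution is a feasible tour. Moreover, $\chi$ increases with $\eta$ on $(0, \pi/6]$, so $\kappa + \chi \leq \pi + 2\sqrt3 - 6 < 0.606$.
\end{proof}

\section{Bounding the length of a tour from below}
\label{sec:5}
To show that Theorem \ref{the:seed} is sharp, we need a lower bound on $L_D(\sigma)$ which covers all choices of directions, and hence all local minima of the length. We use a projection argument of the kind familiar from calibrations. The unit vectors below may be thought of as trial values for the tensions in the elastic band of the mechanical model in \cite{Goaoc, KAR}.

\begin{lemma}
\label{lem:lower}
Let $\sigma$ be the sequence $\bx_1, \ldots, \bx_n$, and let $\bu_1, \ldots, \bu_n$ be unit vectors such that $(\bx_{i+1} - \bx_i)\cdot\bu_i > 2$ for all $i$. Then
\begin{equation*}
L_D(\sigma) \geq \sum_{i=1}^n (\bx_{i+1} - \bx_i)\cdot\bu_i + \sum_{i=1}^n f\big(\angle(\bu_{i-1}, \bu_i)\big).
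\end{equation*}
In particular, $L_D(\sigma) \geq L_E(\sigma) + \sum_i f(\phi_i)$ in the long path case.
\end{lemma}

\begin{proof}
Consider the part of a curvature-constrained tour from $\bx_i$ to $\bx_{i+1}$, parametrised by arc length $v \in [0, \ell]$. Let $\theta(v) \in [0, \pi]$ be the angle between its tangent and $\bu_i$, and put $a_i = \theta(0)$ and $b_i = \theta(\ell)$. The curvature constraint gives $\theta(v) \geq a_i - v$ and $\theta(\ell - v) \geq b_i - v$.

If $\ell < a_i + b_i$, then we can write $\ell = \ell_1 + \ell_2$ with $0 \leq \ell_1 \leq a_i$ and $0 \leq \ell_2 \leq b_i$. In that case
\begin{equation*}
(\bx_{i+1} - \bx_i)\cdot\bu_i = \int_0^\ell \cos\theta\,dv \leq \int_0^{\ell_1}\cos(a_i - v)\,dv + \int_0^{\ell_2}\cos(b_i - v)\,dv \leq 2,
\end{equation*}
contrary to hypothesis. So $\ell \geq a_i + b_i$, and
\begin{equation*}
\ell - (\bx_{i+1} - \bx_i)\cdot\bu_i = \int_0^\ell (1 - \cos\theta)\,dv \geq (a_i - \sin a_i) + (b_i - \sin b_i).
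\end{equation*}
Sum over $i$. The two terms belonging to $\bx_i$ total $\frac12 f(2b_{i-1}) + \frac12 f(2a_i) \geq f(b_{i-1} + a_i)$, by convexity. The tour has a single tangent at this visit to $\bx_i$, so $b_{i-1} + a_i \geq \angle(\bu_{i-1}, \bu_i)$. For the last assertion, take $\bu_i$ along the $i$th edge.
\end{proof}

\begin{remark}
The definition of $\eta$ gives the identity
\begin{equation}
\label{eq:identity}
s\cos\eta + f\Big(\frac{2\pi}{3} + 2\eta\Big) = \frac{2\pi}{3} + 2\eta + \frac{2\cos\eta - 1}{\sin\eta} = sR(s).
\end{equation}
The left-hand side is the bound per edge which Lemma \ref{lem:lower} gives for a zigzag with edges $s$ and turning angles $2\pi/3$, when each $\bu_i$ is tilted through $\eta$ so as to sharpen the turns. This requires $2\pi/3 + 2\eta \leq \pi$, with equality exactly at the long path threshold $s = 4$.
\end{remark}

\section{The worst case of the bounding procedure}
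\label{sec:6}
Both lower bounds use a strip of nearly equilateral triangles, bent into a large ring. Fix $s \geq 4$ and $z \in (s, s + 1)$, and put
\begin{equation*}
w = \sqrt{s^2 - z^2/4}, \qquad \phi_z = 2\arccos\frac{z}{2s} < \frac{2\pi}{3}.
\end{equation*}
For large even $n$, let $\bp_j$ be the point with polar angle $2\pi j/n$ and radius $nz/(4\pi) + (-1)^jw/2$, with indices modulo $n$. Asymptotic notation refers to $n \to \infty$ with $s$ and $z$ fixed, and it is uniform over points and sequences. Near any one of its points, the configuration converges, up to a rigid motion, to the straight strip of Figure \ref{fig:strip}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.5]
\draw[dashed] (-0.3,0) -- (5.8,0);
\draw[dashed] (-0.3,0.84) -- (5.8,0.84);
\draw[thick] (0,0) -- (0.55,0.84) -- (1.1,0) -- (1.65,0.84) -- (2.2,0) -- (2.75,0.84) -- (3.3,0) -- (3.85,0.84) -- (4.4,0) -- (4.95,0.84) -- (5.5,0);
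\foreach \k in {0,1.1,2.2,3.3,4.4,5.5} {\fill (\k,0) circle (0.035);}
\foreach \k in {0.55,1.65,2.75,3.85,4.95} {\fill (\k,0.84) circle (0.035);}
\node[below] at (2.2,0) {$\bp_j$};
\node[above] at (2.75,0.84) {$\bp_{j+1}$};
\node[below] at (3.3,0) {$\bp_{j+2}$};
\node[below] at (0.55,0) {$z$};
\node[left] at (0.27,0.45) {$s$};
\end{tikzpicture}
\caption{The rungs (solid) form the shortest euclidean tour. A vehicle does better to follow the rails (dashed) when $z$ is close to $s$.}
\label{fig:strip}
\end{figure}

Call an edge $\bp_j\bp_{j+1}$ a \emph{rung}, an edge $\bp_j\bp_{j+2}$ a \emph{rail}, and any other edge \emph{long}. Two points with radii $r, r'$ and angular separation $\theta$ have squared distance $(r - r')^2 + 4rr'\sin^2(\theta/2)$. Hence rungs have length $s + o(1)$, rails have length $z + o(1)$, and long edges have length at least $3z/2 - o(1)$. The $n$ rungs are the $n$ shortest edges, so the zigzag $\bp_1, \ldots, \bp_n$ is the unique optimal ETSP sequence. On the other hand, a vehicle may travel once around each of the two circles, crossing between them twice at bounded cost. Thus
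\begin{equation}
\label{eq:optima}
L_E^* = ns + o(n), \qquad L_D^* \leq nz + o(n).
\end{equation}

We make two small adjustments. The difference between the euclidean lengths of two distinct sequences is an analytic function on the connected space of configurations of distinct points. It is not identically zero, as one sees by placing the points in convex position in the order of one of the sequences. So an arbitrarily small perturbation gives all sequences distinct euclidean lengths. We take it so small that the two circles can be deformed to pass through the new points with a change of $o(1)$ in length and curvature. We then dilate by a factor of $1 + o(1)$ to make the scale exactly $s$. All the estimates above are preserved. Denote the resulting point set by $X(n, z)$.

On $X(n, z)$, the bounding procedure examines the sequences one at a time in order of euclidean length, provided its tolerance is small enough that it skips none.

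\begin{theorem}
\label{the:sharp}
Let $s \geq 4$ and $\epsilon > 0$. There is a $\delta > 0$ such that, for every sufficiently large even $n$, some set of $n$ points of scale $s$ has the following properties. Distinct sequences have distinct euclidean lengths, and each of the $2^{\lfloor\delta n\rfloor}$ sequences of least euclidean length satisfies
\begin{equation*}
L_D(\sigma) \geq (R(s) - \epsilon)L_D^*.
\end{equation*}
\end{theorem}

\begin{proof}
Take the set $X(n, z)$ and put $M = \lfloor\delta n\rfloor$, where $z$ and $\delta < 1/6$ will be chosen at the end. In the zigzag, interchanging $\bp_{4i+1}$ and $\bp_{4i+2}$ replaces two rungs by two rails. Doing so for an arbitrary subset of the indices $0 \leq i < M$ produces $2^M$ sequences of euclidean length at most $L_E^* + 2M(z - s + o(1))$. A sequence with $k$ edges other than rungs has euclidean length at least $L_E^* + k(z - s - o(1))$. So, for large $n$, each of the $2^M$ shortest sequences has $k \leq 3M$.

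Let $\sigma$ be such a sequence. The directed rungs $\bp_j\bp_{j+1}$ make angles of $\pm\phi_z/2 + o(1)$ with the local direction of the ring, with alternating signs. Rotate the direction of each rung through a further angle $\eta$ away from the direction of the ring. The resulting unit vectors of consecutive rungs make an angle of $\phi_z + 2\eta + o(1)$, since $\phi_z + 2\eta < \pi$. The projection of each rung onto its own vector is $s\cos\eta + o(1) > 2$.

Apply Lemma \ref{lem:lower} with these vectors on the rungs of $\sigma$, negated where $\sigma$ traverses a rung backwards. On every other edge, use the direction of that edge. All terms in the lemma are nonnegative. The sequence $\sigma$ contains $n - k$ rungs, and at least $n - 2k$ points lie on two of them. Hence
\begin{equation*}
L_D(\sigma) \geq (n - 2k)\big(s\cos\eta + f(\phi_z + 2\eta) - o(1)\big).
\end{equation*}
By \eqref{eq:optima},
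\begin{equation*}
\frac{L_D(\sigma)}{L_D^*} \geq (1 - 6\delta)\,\frac{s\cos\eta + f(\phi_z + 2\eta)}{z} - o(1).
\end{equation*}
By \eqref{eq:identity}, the main term tends to $R(s)$ as $z \to s$ and $\delta \to 0$. Choose $z$ and $\delta$ so that it exceeds $R(s) - \epsilon/2$.
\end{proof}

\begin{corollary}
Let $s \geq 4$ and $1 \leq K(n) = 2^{o(n)}$. Consider any method which takes the $K(n)$ sequences of least euclidean length, finds for each a curvature-constrained tour in that order which is no longer than its seed solution, and returns the best. Its worst-case approximation ratio over sets of at least six points of scale at least $s$ is exactly $R(s)$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{the:seed} and \ref{the:sharp}.
\end{proof}

Finally, we show that the range of euclidean lengths in Corollary \ref{cor:range} cannot be narrowed to first order in $1/s$. For this we lengthen the rails, while keeping them preferable to the rungs.

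\begin{theorem}
\label{the:range}
Let $s \geq 4$ and $\epsilon > 0$. For every sufficiently large even $n$, there is a set of $n$ points of scale $s$ on which every optimal DTSP sequence $\sigma$ satisfies
\begin{equation*}
L_D^* \geq L_E(\sigma) \geq \Big(1 + \frac{\kappa}{s + 1/\sqrt3} - \epsilon\Big)L_E^*.
\end{equation*}
\end{theorem}

\begin{proof}
Take the set $X(n, z)$ with $z = s + \tau$, where $\tau/s$ is positive, less than $\kappa/(s + 1/\sqrt3)$ and within $\epsilon/2$ of it. The tangent line at $u = 1/2$ to the convex function $H$ of \eqref{eq:H} gives
\begin{equation}
\label{eq:tau}
f(\phi_z) = \kappa H\Big(\frac12 + \frac{\tau}{2s}\Big) \geq \kappa - \frac{\tau}{\sqrt3\,s} > \tau.
\end{equation}

Let $\sigma$ be any sequence, with $P$ rungs and $Q$ long edges. Call a point a \emph{corner} if it and its two neighbours in $\sigma$ form a set $\{\bp_j, \bp_{j+1}, \bp_{j+2}\}$. Such a triangle has sides $s$, $s$ and $z$, up to $o(1)$, and largest angle $\pi - \phi_z + o(1)$. So the turning angle at a corner is at least $\phi_z - o(1)$.

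We claim that there are at least $P - 2Q$ corners. To see this, assign each rung $\bp_j\bp_{j+1}$ of $\sigma$ to a point which is a corner or an end of a long edge of $\sigma$, as follows.
\begin{enumerate}
\item If the other neighbour of $\bp_{j+1}$ is not $\bp_{j+3}$, then it is $\bp_{j-1}$ or $\bp_{j+2}$, or it is reached by a long edge. Assign the rung to $\bp_{j+1}$.
\item If $\sigma$ contains both $\bp_{j+1}\bp_{j+3}$ and $\bp_j\bp_{j+2}$, then $\bp_j$ is a corner. Assign the rung to $\bp_j$.
\item If $\sigma$ contains $\bp_{j+1}\bp_{j+3}$ but not $\bp_j\bp_{j+2}$, then $\bp_{j+2}$ is adjacent to neither $\bp_j$ nor $\bp_{j+1}$. So it lies on a long edge or has the neighbours $\bp_{j+3}$ and $\bp_{j+4}$. Assign the rung to $\bp_{j+2}$.
\end{enumerate}
A point $\bp_i$ receives at most one rung under each rule. Under rule (1), it is adjacent to $\bp_{i-1}$, whereas under rules (2) and (3) it is not. Under rule (3), the points $\bp_{i-1}$ and $\bp_{i+1}$ are adjacent, whereas under rule (2) they are not. So the assignment is injective, and the claim follows.

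By the last assertion of Lemma \ref{lem:lower},
\begin{align*}
L_D(\sigma) &\geq nz - \tau P + \tfrac12 zQ + f(\phi_z)(P - 2Q) - o(n)\\
&\geq nz + \big(f(\phi_z) - \tau\big)P - o(n),
\end{align*}
where we have used $z/2 > 2 > 2f(\phi_z)$. If $\sigma$ is an optimal DTSP sequence, then \eqref{eq:optima} and \eqref{eq:tau} force $P = o(n)$. Hence $L_E(\sigma) \geq nz - o(n) = (1 + \tau/s - o(1))L_E^*$.
\end{proof}

\begin{remark}
Over sets of at least six points of scale at least $s \geq 4$, the supremum of $L_D^*/L_E^*$ lies between $1 + \kappa/(s + 1/\sqrt3)$ and $R(s)$. The same is true of $L_E(\sigma)/L_E^*$ for optimal DTSP sequences $\sigma$. Both suprema therefore equal $1 + (2\pi/3 - \sqrt3)/s + O(s^{-2})$. Unlike the approximation ratio of the seed solution, they are determined here only to first order in $1/s$.
\end{remark}

\end{document}
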